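# Sharp and Complete Identification of Action Roles in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model fitted to video and logged actions should show which state variables the behavior policy reads and which its actions change. The existing guarantee for these two labels covers part of the state, and its variation condition excludes fixed-covariance Gaussian noise. We first determine exactly what that condition can deliver. With the same assumptions, selection rule, and tests, we enlarge the range of guaranteed read labels and prove that the resulting ranges are optimal on every dependence graph. For each process, we then characterize all read sets and all effect sets compatible with the logs. Finally, we show that selecting the fewest labels recovers both roles of every dynamic variable under an irreducibility condition, with or without the variation condition. Irreducibility is generic in a nonparametric family of control-affine processes, even with a scalar action and even when the noise is held to a fixed Gaussian covariance.

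## 1 Introduction

A robot that pushes a cup consults some state variables and alters others. Anonymous (2026) call the first group the *read set* and the second the *effect set*. A world model that exposed both would show what a logged policy relies on and where its actions matter. Predictive accuracy does not ensure this, because any invertible recoding of the state predicts equally well.

Existing results (Appendix G) restrict such recodings in several ways. Sparse policies or invariant distributions separate a block of variables from the rest (Cheng et al., 2026; Kong et al., 2022). Minimizing conditional dependencies confines mixing to *intimate neighbors* (Zhang et al., 2024), and further conditions on lagged dependencies remove it (Li et al., 2025; Yamada et al., 2026). Building on the graph argument, Theorem 1 of Anonymous (2026) guarantees the effect label of a variable that has no intimate neighbor. It guarantees the read label if the variable is also nobody's intimate neighbor. On a star graph this gives no read label, and on a complete graph no label at all. That work leaves open the remaining labels and the processes that fail its variation condition. This suggests the question:

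*Exactly which labels do the logs determine, and what suffices to determine all of them?*

We give three answers. Theorem 1 finds the largest ranges that a graph can guarantee, including all $n-1$ leaves of a star for the read label. Theorem 2 finds the identified set of each role for each process. Neither adds an assumption. Theorem 3 recovers all $2n$ labels on every graph under one further condition, which can replace the variation condition. Propositions 1 and 2 reduce this condition to matrix ranks for linear interfaces and show that it is generic.

## 2 Problem Formulation

We use the model of Anonymous (2026), without requiring stationarity and with one fewer derivative of the transition density.

**Interaction model.** The static content $s$ lies in a connected open set $\mathcal S\subseteq\mathbb R^{n_s}$. The dynamic state $d_t$ lies in a product $\mathcal D$ of $n$ open intervals, and the frame is $g(s,d_t)$. Write $u=d_t$ and $x=d_{t+1}$, with capitals for random variables. The pair $(S,U)$ has a positive density.

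The policy density $p(a\mid s,u)$ is positive on an open set $\mathcal A$ and depends on $u$ only through $u_R$, for a set $R\subseteq[n]$. We fix a version $K_{s,a}(x\mid u)$ of the transition density. For almost every *context* $(s,u,a)$, it is positive and $C^2$ in $x$.

**Definition 1 (Roles).** The read set is $R$. A function $f$ of the next state *responds at $s$* if, for some $u$, the law of $f(X)$ under $K_{s,a}(\cdot\mid u)$ is not locally constant in $a$. The effect set $E$ consists of the $i$ for which $x_i$ responds at some $s$.

Anonymous (2026) define $E$ by a nonzero action derivative of the marginal density. The definitions agree when that density is continuous in $x_i$ and $C^1$ in $a$. Theorem 1 holds with either definition.

## 3 Which labels the logs determine

### 3.1 What can corrupt each label

The *union graph* $G$ omits the edge $\{i,j\}$ exactly when $X_i\perp X_j\mid(X_{-\{i,j\}},S,U,A)$. Let $N[i]$ consist of $i$ and its neighbors, and define
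$$i\preceq j\iff N[i]\subseteq N[j].$$
For a vertex or set $C$, let ${\uparrow}C$ and ${\downarrow}C$ be the vertices above and below some member of $C$, including $C$ itself. The intimate neighbors of $i$ are ${\uparrow}i\setminus\{i\}$. Distinct vertices with $N[i]=N[j]$ are *twins*. A *class* consists of a vertex and all its twins.

Minimizing edges will allow learned variable $i$ to depend on the true variables in ${\uparrow}i$. Its effect label can therefore be corrupted by variables above it. Its read label depends only on the information in the *other* learned variables, so it can be corrupted by variables below it. This leads to the ranges
$$U_\Psi=\{i:{\uparrow}i=\{i\}\},\qquad U_\downarrow=\{i:{\downarrow}i=\{i\}\},$$
$$U_{\rm read}=\{i\in U_\downarrow:\ {\uparrow}i\text{ contains no pair of twins}\}.$$
The last restriction has a topological cause. An encoder can wind a pair of twins around a circle and store the number of turns in variable $i$.

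### 3.2 Assumptions and selection criterion

The three assumptions and the criterion are those of Anonymous (2026).

**Assumption 1 (Observations and candidates).** The map $g$ is a $C^3$ diffeomorphism onto an embedded submanifold. A *candidate* is a model with the same block dimensions and the same law of frames and actions. It has an open latent domain and a $C^3$ observation diffeomorphism $\hat g$ onto the same submanifold. Its static code is constant along trajectories, and its *fiber*, the set of dynamic codes at a given static code, is connected.

Every candidate satisfies $\hat g^{-1}(g(s,d))=(b(s),h_s(d))$ with $b$ and $h_s$ injective (Lemma 1). With $Y=h_S(U)$, its labels are
$$\hat R=\{j:I(A;Y_j\mid b(S),Y_{-j})>0\},\qquad \hat E=\{j:h_{s,j}\text{ responds at }s\text{ for some }s\}.$$

**Assumption 2 (Distributional variation).** Let $\ell=\log K_{s,a}(x\mid u)$. Let $v_{s,x}(u,a)$ collect the $x$-derivatives $\ell_i$ and $\ell_{ii}$ for all $i$, and $\ell_{ij}$ for all edges of $G$. For almost every $s$ and every $x$, no nonzero linear combination of the entries of $v_{s,x}$ is almost everywhere constant in $(u,a)$.

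**Assumption 3 (Read-faithfulness).** $I(A;U_i\mid S,U_{-i})>0$ for every $i\in R$.

**Minimum-edge criterion.** Select the candidates whose own union graph $\hat G$ has the fewest edges.

### 3.3 Sharp ranges

A *matching* is a permutation $\iota$ of $[n]$ such that $h_{s,\iota(i)}(x)$ depends only on $(s,x_{\uparrow i})$ for every $i$.

**Theorem 1 (Sharp role identification).**

*(a) Under Assumptions 1–3, every minimum-edge candidate has a matching $\iota$. It is a graph isomorphism, it is unique up to permutations within classes, and*
$$\hat E\cap\iota(U_\Psi)=\iota(E\cap U_\Psi),\qquad \hat R\cap\iota(U_{\rm read})=\iota(R\cap U_{\rm read}).\tag{1}$$
*If the candidate's fibers are convex, the second equality holds with $U_\downarrow$ in place of $U_{\rm read}$.*

*(b) Let $G$ be any graph and let $i\notin U_\Psi$ (respectively, $i\notin U_{\rm read}$). There is a smooth stationary process with union graph $G$ that satisfies Assumptions 1–3, and a minimum-edge candidate in which $\iota(i)$ has the wrong effect (respectively, read) label for every matching $\iota$. For the effect label, and for the read label when $i\notin U_\downarrow$, the candidate can be a linear recoding that itself satisfies all the assumptions.*

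The read range of Anonymous (2026) is $U_{\rm sep}=U_\Psi\cap U_\downarrow$, which is contained in $U_{\rm read}$. Their effect range is $U_\Psi$, which part (b) shows to be optimal.

| Union graph | Effect range | Earlier read range | Sharp read range |
|---|---|---|---|
| Chain $1-2-3-4-5$ | $\{2,3,4\}$ | $\{3\}$ | $\{1,3,5\}$ |
| Star, $n\ge3$ | center | empty | all leaves |
| Any twin-free graph | maximal vertices | vertices comparable to no other | minimal vertices |

### 3.4 The identified set of a process

Theorem 1 takes the worst case over processes with a given graph. A particular process can determine more labels.

Call a candidate a *rival* if its latent domain is the product of a static domain and open intervals, and it satisfies Assumption 2 for its own graph. With $\hat R$ as its read set, a rival meets every condition placed on the true model (Appendix D). No method based on the logs and these assumptions can rule it out. For a rival and a class $C$, put
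$$\hat r_C=|\hat R\cap\iota(C)|,\qquad \hat e_C=|\hat E\cap\iota(C)|.$$
Since twins can be permuted, these counts describe each role set completely.

**Theorem 2 (Identified sets).** *Under Assumptions 1–3, the vectors $(\hat r_C)_C$ of all rivals are exactly the integer points of a box $\prod_C[r_C^-,r_C^+]$. The vectors $(\hat e_C)_C$ are exactly the integer points of a box $\prod_C[e_C^-,e_C^+]$. The upper ends are*
$$r_C^+=|C|\cdot\mathbf 1\{R\cap{\downarrow}C\ne\varnothing\},\qquad e_C^+=|C|\cdot\mathbf 1\{x_{\uparrow C}\text{ responds at some }s\}.$$

The main step is to attain all the lower ends with one model. If different encoders remove different read labels, they can be spliced into one encoder that removes them all. Thus all rivals with the fewest read labels have the same read set, up to permuting twins, and likewise for effect labels.

On a twin-free graph, the compatible read sets are exactly the sets between a least set $R^-$ and ${\uparrow}R$. Exchanging the true model with a rival gives ${\uparrow}R^-={\uparrow}R$, so $R^-$ contains the minimal elements of $R$. For the five-chain with $R=\{1,3\}$, the only compatible read sets are $\{1,3\}$ and $\{1,2,3\}$.

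## 4 Identifying every label

### 4.1 Selecting the fewest labels

By Theorem 1(b), complete identification needs a further condition. Theorem 2 suggests requiring that no true label can be recoded away.

Let $\Gamma$ be either $G$ or the complete graph $G_{\rm full}$, and take classes and arrows in $\Gamma$. For $G_{\rm full}$, the only class is $[n]$.

**Assumption 4 (Irreducibility relative to $\Gamma$).** The policy density is $C^1$. For each class $C$, there is a state $(s,u)$ with the following properties.

*(i)* If $\sum_{i\in{\downarrow}C}v_i\,\partial_{u_i}p(a\mid s,u)=0$ for all $a$, then $v_i=0$ for $i\in C\cap R$.

*(ii)* If $f(x_{\uparrow C})$ is a real $C^1$ function, $\nabla_{x_C}f$ never vanishes, and $f$ does not respond at $s$, then $\partial_if\equiv0$ for $i\in C\cap E$.

When $|C|=1$, the two properties may hold at different states.

For $\Gamma=G$, property (i) follows from read-faithfulness on $U_\downarrow$. Property (ii) is automatic on $U_\Psi$, where $f$ is a strictly monotone function of one variable. The two properties therefore restrict only labels that can fail to be identified. Irreducibility relative to $G_{\rm full}$ implies irreducibility relative to $G$.

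**Theorem 3 (Complete role identification).** *Suppose Assumptions 1 and 3 hold, and either*

*(a) Assumption 2 holds, Assumption 4 holds relative to $G$, and a candidate minimizes $|\hat R|+|\hat E|$ among minimum-edge candidates; or*

*(b) Assumption 4 holds relative to $G_{\rm full}$, and a candidate minimizes $|\hat R|+|\hat E|$ among all candidates.*

*Then one permutation $\iota$, which is a matching in case (a), satisfies*
$$\hat R=\iota(R),\qquad \hat E=\iota(E).\tag{2}$$
*If (i) and (ii) hold relative to $G_{\rm full}$ at a dense set of states, then in both cases $h_{s,\hat R}$ depends only on $(s,x_R)$, and $h_{s,-\hat E}$ depends only on $(s,x_{-E})$.*

Because the permutation is shared, the overlap of the two sets is recovered as well. Case (b) uses neither Assumption 2 nor any sparsity of within-step dependence.

### 4.2 When irreducibility holds

Take $n_s=0$ and $\mathcal D=\mathbb R^n$. Consider first a linear interface,
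$$A=\zeta(Lu)+\varepsilon,\qquad X=Z+WA.\tag{3}$$
Here $\zeta$ is $C^1$ with injective derivative, and $\varepsilon$ is independent nondegenerate Gaussian noise. The conditional law of $Z$ depends only on $u$ and is *boundedly complete*: a bounded function of $Z$ with zero conditional mean for every $u$ vanishes almost everywhere. The set $R$ indexes the nonzero columns of $L$, and $E$ indexes the nonzero rows of $W$. For a class $C$ of $\Gamma$, set
$$\rho_C=\operatorname{rk}L_{\cdot,{\downarrow}C}-\operatorname{rk}L_{\cdot,{\downarrow}C\setminus C},\qquad \tau_C=\operatorname{rk}W_{{\uparrow}C,\cdot}-\operatorname{rk}W_{{\uparrow}C\setminus C,\cdot}.$$

**Proposition 1 (Rank criterion).** *In model (3), Assumption 4 holds if and only if $\rho_C=|C\cap R|$ and $\tau_C=|C\cap E|$ for all classes. It then holds at every state. Under Assumption 2 and with $\Gamma=G$, the lower ends in Theorem 2 are $r_C^-=\rho_C$ and $e_C^-=\tau_C$.*

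A fixed-covariance Gaussian family is complete when its means cover an open set. Theorem 3(b) therefore applies to the latent process in the lag-only experiment of Anonymous (2026), provided its lag matrix is invertible and its two action matrices have rank two. That process fails Assumption 2.

Nonlinear interfaces need only one action dimension. Fix $R,E\subseteq[n]$ and $\mathcal A=(-1,1)^{n_a}$ with $n_a\ge1$. Let $C_b^2$ be the Banach space of $C^2$ functions on $\mathbb R^n$ that are bounded with their first two derivatives. Fix a nonempty closed convex set $\Theta_0$ of pairs $(Q,\phi)$, with $Q$ positive definite and $\phi\in C_b^2$. Consider the processes
$$p(a\mid u)\propto e^{\psi(a,u_R)},\qquad K_a(x\mid u)\propto k_{\theta(u)}\big(x-W(u)a\big),\tag{4}$$
$$k_\theta(z)=\exp\big(\eta^\top z-\tfrac12z^\top Qz+\phi(z)\big).$$
Here $\psi\in C^\infty(\mathbb R^{n_a}\times\mathbb R^R)$, and $\theta=(\eta,W,Q,\phi)$ is a $C^\infty$ function of $u$. We require $(Q,\phi)\in\Theta_0$ and that the rows of $W$ outside $E$ vanish. Uniform convergence of all derivatives on compact sets makes the pairs $(\psi,\theta)$ a completely metrizable space.

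**Proposition 2 (Generic irreducibility).** *On a dense $G_\delta$ subset of this space, the process has read set $R$ and effect set $E$, satisfies Assumption 3, and satisfies Assumption 4 relative to $G_{\rm full}$ at a dense set of states.*

Taking $\Theta_0=\{(Q,0)\}$ gives fixed-covariance Gaussian noise. Requiring $Q_{ij}=0$ and $\partial_i\partial_j\phi=0$ on non-edges gives a nonparametric family for any graph.

## 5 Conclusion

The two action roles are sensitive to opposite directions of the same neighborhood order. This symmetry, with a correction for twins, gives the exact reach of minimum-edge selection. The remaining ambiguity in each role is an interval with a least element. For irreducible processes, counting labels removes that ambiguity and does not need the variation condition. Appendix H states the limits of these results.

## A Static correspondence and a global matching

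Lemma 1 is due to Anonymous (2026). The local argument in Lemma 2 is due to Zhang et al. (2024), in the form used by Anonymous (2026). We include both proofs.

**Lemma 1 (Static correspondence).** *Under Assumption 1, $\Phi=\hat g^{-1}\circ g$ has the form $(b(s),h_s(d))$, where $b$ and each $h_s$ are $C^3$ diffeomorphisms onto open sets.*

*Proof.* The static part of $\Phi$ takes the same value at $(S,U)$ and $(S,X)$ almost surely. The density of $(S,U,X)$ is positive almost everywhere, so by continuity this part is a function $b(s)$. Hence $D\Phi$ is block triangular, and $Db$ and $Dh_s$ are invertible. Each $h_s$ is injective because $\Phi$ is. The fiber at $\hat s$ is the disjoint union of the open sets $h_s(\mathcal D)$ with $b(s)=\hat s$. It is connected, so $b$ is injective. □

Conversely, pushing the process forward by any $C^3$ diffeomorphism of this form gives a candidate. We always use the pushforward version of the kernel. Write $H_s=h_s^{-1}$, $J=Dh_s(x)$, and $B=J^{-1}$.

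Let $\mathcal B$ be the set of invertible matrices $M$ with $M_{ij}=0$ unless $i\preceq j$ (Draisma et al., 2013). Transitivity and the Cayley–Hamilton theorem make $\mathcal B$ a closed subgroup of $GL_n$. Its members are block triangular over the classes, so
$$(MM')_{CC}=M_{CC}M'_{CC},\qquad \det M=\prod_C\det M_{CC}.\tag{A.1}$$

**Lemma 2 (Global matching).** *Under Assumptions 1 and 2, every candidate graph has at least as many edges as $G$. If the counts agree, the candidate has a matching, unique up to permutations within classes, and every matching is a graph isomorphism.*

*Proof.* Suppose two coordinates of a positive $C^2$ density on an open set are independent given the others. On rectangles inside almost every section, the log density is then additive in these two coordinates. By continuity, its mixed derivative vanishes everywhere (Lin, 1997).

The candidate's log kernel is $\hat\ell=\ell\circ H_s+\log|\det B|$. For almost every context and all next states,
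$$\hat\ell_{kl}=\sum_i\ell_{ii}B_{ik}B_{il}+\sum_{\{i,j\}\in G}\ell_{ij}(B_{ik}B_{jl}+B_{jk}B_{il})+\sum_i\ell_i\,\partial_k\partial_lH_{s,i}+\partial_k\partial_l\log|\det B|.\tag{A.2}$$
Let $\{k,l\}$ be a non-edge of $\hat G$, so that the left side is zero. The coefficients on the right do not depend on $(u,a)$. For almost every $s$, Assumption 2 gives $B_{ik}B_{il}=0$ for all $i$, and $B_{ik}B_{jl}+B_{jk}B_{il}=0$ on edges. The last two summands also have product zero, so both vanish. Continuity extends this to every $(s,x)$. Thus
$$j\in N[i],\quad B_{ik}\ne0,\quad B_{jl}\ne0\quad\Longrightarrow\quad l\in N_{\hat G}[k].\tag{A.3}$$

At a given point, choose a permutation $\sigma$ with $B_{i\sigma(i)}\ne0$ for all $i$. By (A.3), it sends edges to edges, which proves the bound. If the counts agree, $\sigma$ is an isomorphism. If moreover $B_{i\sigma(k)}\ne0$, then (A.3) with $l=\sigma(j)$ shows that every $j\in N[i]$ lies in $N[k]$. Hence $(B_{i\sigma(k)})_{i,k}\in\mathcal B$.

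So $B(s,x)$ always lies in a coset of $\mathcal B$ represented by a permutation matrix. These finitely many cosets are closed in $GL_n$ and pairwise equal or disjoint. Since $\mathcal S\times\mathcal D$ is connected, one isomorphism $\iota$ works everywhere. After relabeling by $\iota$, we have $B,J\in\mathcal B$. As $\mathcal D$ is a product, $h_{s,i}$ depends only on $x_{\uparrow i}$.

Two matchings differ by a permutation whose matrix lies in $\mathcal B$. Each cycle of such a permutation stays within a class. Permutations within classes are automorphisms of $G$. □

From now on, we relabel so that the identity is a matching.

**Lemma 3 (Rivals).** *Under Assumptions 1 and 2, the following are equivalent for a candidate with a product domain: it is a rival; it has the fewest edges; it has a matching.*

*Proof.* For a rival, Lemma 2 applies with the two models exchanged, so the edge counts agree. A minimum-edge candidate has a matching by Lemma 2.

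Now suppose the identity is a matching. Then $B\in\mathcal B$, and on a product domain $H_{s,i}$ depends only on $y_{\uparrow i}$. If $j\in N[i]$, $i\preceq k$, and $j\preceq l$, then $j\in N[k]$, so $k\in N[j]\subseteq N[l]$. In particular, ${\uparrow}i$ is a clique. For a non-edge $\{k,l\}$ of $G$, every coefficient in (A.2) therefore vanishes. The last term vanishes by (A.1), since $\det B_{CC}$ depends only on $y_{\uparrow C}$. On a product domain, $\hat\ell_{kl}=0$ implies conditional independence. Hence $\hat G\subseteq G$, and Lemma 2 gives equality.

The chain rule expresses the candidate's variation vector as an affine function of the true one, with coefficients independent of $(u,a)$. On a gradient $q$ and Hessian $M$, its linear part is
$$(q,M)\mapsto\Big(B^\top q,\ B^\top MB+\sum_iq_i\nabla^2H_{s,i}\Big).$$
This map is injective and preserves the space of pairs in which $M$ vanishes on non-edges. It is thus a bijection of that space, and Assumption 2 transfers. □

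## B Role preservation on the sharp ranges

We prove Theorem 1(a). Lemma 2 supplies the matching.

**Effect labels.** For $i\in U_\Psi$, the coordinate $h_{s,i}$ is an action-independent diffeomorphism of $x_i$. It responds exactly when $x_i$ does. The two marginal densities differ by an action-independent Jacobian factor, so the derivative definition transfers too. This is the argument of Anonymous (2026).

**Read labels.** Let $\Pi(s,u)$ denote the action law. Conditional mutual information vanishes exactly under conditional independence, so
$$j\notin\hat R\iff\Pi\text{ is almost everywhere a measurable function of }(b(s),h_{s,-j}(u)).\tag{B.1}$$
By Assumption 3, the same criterion describes $R$ in the true coordinates.

Let $i\in U_\downarrow$. No other learned variable depends on $u_i$, so $h_{s,-i}(u)=F_s(u_{-i})$. The Jacobian of $F_s$ is invertible by (A.1). It suffices to show that each $F_s$ is injective. The map $(s,u_{-i})\mapsto(b(s),F_s(u_{-i}))$ is then a diffeomorphism, and (B.1) gives $i\in\hat R\iff i\in R$.

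Suppose $i\in U_{\rm read}$ and $F_s(v)=F_s(v')$. The set ${\uparrow}i\setminus\{i\}$ is closed upward and consists of singleton classes. For each $j$ in it, (A.1) gives $\partial_jh_{s,j}\ne0$, so $h_{s,j}$ is strictly monotone in its own variable. Induction from the top of the order gives $v_j=v'_j$ for all these $j$. Complete $v$ and $v'$ with the same $i$th coordinate. Their images then agree in coordinate $i$ as well as in the others. Injectivity of $h_s$ gives $v=v'$.

Suppose instead that $i\in U_\downarrow$ and the fibers are convex. Since $B_{-i,i}=0$, the map $H_{s,-i}$ is constant on segments in direction $e_i$. It is therefore a function of $y_{-i}$, and it inverts $F_s$. □

## C Counterexamples on every graph

We prove Theorem 1(b).

### C.1 A common process

Take $n_s=0$, $\mathcal D=\mathbb R^n$, $\mathcal A=(-1,1)$, and $g=\mathrm{id}$. List as $T_1,T_2,\dots$ the functions $x_m$ and $x_m^2$ for all vertices, and $\cos(x_l+x_m)$ and $\sin(x_l+x_m)$ for all edges. For a vector $w$ and a vertex $r$, define
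$$k(x\mid u)\propto\exp\Big(-2\|x\|^2+\sum_b(\tanh u_1)^b\,T_b(x)\Big),$$
$$K_a(x\mid u)=k(x-aw\mid u),\qquad p(a\mid u)\propto e^{a\tanh u_r}.$$

The kernel factors over the vertices and edges of $G$. On each edge, its mixed log derivative is not identically zero when $u_1\neq0$. Its union graph is therefore $G$.

The kernel is bounded below by $c\,e^{-c'\|x\|^2}$, uniformly in the context. Doeblin's theorem gives an invariant law with a positive density, from which we start the process. The action law is an injective function of $u_r$, so $R=\{r\}$ and Assumption 3 holds. A nonzero linear function $c^\top x$ has a smooth density shifted by $a\,c^\top w$, so it responds exactly when $c^\top w\ne0$.

To check Assumption 2, fix $x$ and suppose a combination of the derivatives is almost everywhere constant. By continuity, it is constant in $u$ at $a=0$. Comparing powers of $\tanh u_1$ shows that the combination annihilates every $T_b$ at $x$. The functions $x_m$ force its first-derivative coefficients to vanish. The functions $x_m^2$ then force its diagonal coefficients to vanish. Sine and cosine have no common zero, so the edge coefficients vanish too.

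### C.2 Linear recodings

Let $C$ be the class of $i$. Coordinates not mentioned below are unchanged. Both recodings lie in $\mathcal B$, so Lemma 3 makes them minimum-edge rivals. Every matching sends $i$ into $C$.

If $i\notin U_\Psi$, choose $j\ne i$ with $i\preceq j$ and take $w=e_j$. Set $y_m=x_m+x_j$ for $m\in C\setminus\{j\}$. Then $i\notin E$, but every learned variable in $C$ responds.

If $i\notin U_\downarrow$, choose $r\ne i$ with $r\preceq i$. Set $y_r=x_r+\sum_{m\in C\setminus\{r\}}x_m$. The action law is an injective function of $y_r-\sum_{m\in C\setminus\{r\}}y_m$. Thus $i\notin R$, but every learned variable in $C$ is read.

### C.3 A winding recoding

In the remaining case, $i\in U_\downarrow$ and ${\uparrow}i$ contains twins $j,k$. Since $i$ has no twin, the three vertices are distinct. Take $r=k$ and set
$$y_j=e^{x_j}\cos x_k,\qquad y_k=e^{x_j}\sin x_k,\qquad y_i=x_k+\arctan x_i.$$
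The Jacobian determinant has absolute value $e^{2x_j}/(1+x_i^2)$. The pair $(y_j,y_k)$ determines $x_j$, and determines $x_k$ modulo $2\pi$. The inequality $|y_i-x_k|<\pi/2$ then determines $x_k$, and hence $x_i$. So the map is a diffeomorphism onto a connected open set and defines a candidate.

Extend the candidate's kernel by zero to $\mathbb R^n$. It is a product of the following nonnegative factors, where $m\notin\{i,j,k\}$.

- The domain indicator, the Jacobian, and all original factors within $\{i,j,k\}$ depend only on $(y_i,y_j,y_k)$.
- The factor of an edge $\{i,m\}$ depends only on $(y_i,y_j,y_k,y_m)$.
- The factor of an edge $\{j,m\}$ or $\{k,m\}$ is $2\pi$-periodic in $x_k$, so it depends only on $(y_j,y_k,y_m)$.
- All other factors are unchanged.

Each listed index set is a clique, because $N[i]\subseteq N[j]=N[k]$. No factor involves both ends of a non-edge, so $\hat G\subseteq G$. By Lemma 2, the candidate has the fewest edges. The identity is a matching, and every matching fixes $i$.

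If $i\notin\hat R$, then (B.1) would make the action law almost everywhere $2\pi$-periodic in $u_k$. But that law is injective in $u_k$. Hence $i\in\hat R\setminus R$. □

## D The identified sets

We prove Theorem 2. Recoding single coordinates or the static block changes neither labels nor matchings. We may therefore assume that all dynamic domains are $\mathbb R^n$ and that $b=\mathrm{id}$. All maps below may depend on $s$, which we often suppress.

Call a $C^3$ map *triangular* if its $i$th output depends only on $x_{\uparrow i}$. Call it *regular on a class $C$* if its $C$-output is a diffeomorphism of $\mathbb R^C$ in $x_C$ whenever the other inputs are fixed. Compositions of triangular maps preserve both properties.

By Lemma 3, the rivals are exactly the triangular maps that are regular on every class. Indeed, a rival and its inverse are triangular, so they restrict to mutually inverse maps on ${\uparrow}C$ and on ${\uparrow}C\setminus C$. This gives regularity. Conversely, a map regular on every class can be inverted from the top of the order downward.

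In a rival's coordinates, let $V$ be the set of $v$ such that the action law is almost everywhere unchanged by $y\mapsto y+tv$, for each $t\in\mathbb R$. This is a linear subspace. By (B.1) and Fubini's theorem,
$$j\notin\hat R\iff e_j\in V.\tag{D.1}$$
Consequently the policy has a version depending only on $(s,y_{\hat R})$, as stated in Section 3.4.

### D.1 Attaining all lower ends

Let $r_C^-$ and $e_C^-$ be the least counts over rivals, taken separately for each class.

**Effect.** For each $C$, choose a rival $h^C$ attaining $e_C^-$ and set $z_C=h^C_C(x)$. This map is triangular and regular on every class. An effect label depends only on its own coordinate function, so the map attains every $e_C^-$.

**Read.** List the classes as $C_1,\dots,C_M$, each before all classes strictly below it. Choose a rival $h^m$ attaining $r^-_{C_m}$, and let $I_m\subseteq C_m$ be its unread coordinates in that class.

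For $t_m\in\mathbb R^{I_m}$, define $P_m(x)$ by applying $h^m$, overwriting the entries in $I_m$ with $t_m$, and applying $(h^m)^{-1}$. The map $P_m$ is triangular and regular on every class other than $C_m$. It fixes all coordinates outside ${\downarrow}C_m$, including those in $C_1,\dots,C_{m-1}$. Put
$$x^0=x,\qquad x^m=P_m(x^{m-1}),\qquad z_{C_m}=h^m_{C_m}(x^{m-1}).$$
Since $P_1,\dots,P_{m-1}$ and $h^m$ are regular on $C_m$, the map $x\mapsto z$ defines a rival.

Later steps do not alter the first $m$ classes. Hence $x^M_{C_m}$ is the unique solution $\xi$ of
$$h^m_{C_m}\big(\xi,\ x^M_{{\uparrow}C_m\setminus C_m}\big)=\big(z_{C_m\setminus I_m},\ t_m\big).$$
By induction on $m$, the point $x^M$ is a continuous function of $(s,z_{-I})$, where $I=\bigcup_mI_m$.

It remains to choose $t=(t_1,\dots,t_M)$ so that $\Pi(s,x^M)=\Pi(s,x)$ almost everywhere. By (B.1), there is a set $\Omega$ of full measure on which $\Pi$ is a function of $(s,h^m_{-I_m}(x))$, for every $m$. Step $m$ therefore preserves $\Pi$ whenever both its endpoints lie in $\Omega$.

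The map $(s,x,t_m)\mapsto(s,P_m(x),h^m_{I_m}(x))$ is a diffeomorphism, since in the coordinates of $h^m$ it swaps two blocks. Null sets thus have null preimages under $(s,x,t_m)\mapsto(s,P_m(x))$. By induction, all the points $(s,x^m)$ lie in $\Omega$ for almost every $(s,x,t)$. Fubini's theorem gives the required $t$.

For this $t$, the action law is a function of $(s,z_{-I})$. Every coordinate in $I$ is unread, and the rival attains every $r_C^-$.

### D.2 Upper ends and intermediate values

**Read.** If $R\cap{\downarrow}C=\varnothing$, then $H_{s,R}$ does not depend on $y_{\downarrow C}$, so $\hat R\cap{\downarrow}C=\varnothing$. Exchanging the two models gives the converse. In particular, $\hat r_C\le r_C^+$.

Suppose $\hat r_C<r_C^+$. There are then $j\in C\setminus\hat R$ and $i\in\hat R\cap{\downarrow}C$. Replace $y_i$ by $y_i-y_j$, which gives another rival. Its $j$th coordinate direction is $e_j+e_i\notin V$, and its other directions are unchanged. By (D.1), its read set is $\hat R\cup\{j\}$.

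**Effect.** If $x_{\uparrow C}$ never responds, neither does any function of it. So $\hat e_C\le e_C^+$.

Suppose $\hat e_C<e_C^+$ and choose $j\in C\setminus\hat E$. The vector $y_{\uparrow C}$ is an invertible recoding of $x_{\uparrow C}$. At some $(s,u)$, its laws therefore differ for two actions in one connected component of $\mathcal A$. Their characteristic functions differ on an open set, hence at some $c$ with $c_j\ne0$. Replacing $y_j$ by $c^\top y_{\uparrow C}$ gives a rival with effect set $\hat E\cup\{j\}$.

Starting from the lower ends, these unit steps reach every integer point of each box. □

## E Complete identification

### E.1 Proof of Theorem 3

Take $\Gamma=G$ in case (a) and $\Gamma=G_{\rm full}$ in case (b). Every competing candidate has its Jacobians in the group $\mathcal B$ of $\Gamma$. This follows from Lemma 2 in case (a), and in case (b) the group is $GL_n$.

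Fix a class $C$ and evaluate the Jacobians at the state given by Assumption 4. Write $R'$, $E'$, $\hat R'$, and $\hat E'$ for the complements of the four role sets within $C$.

**No candidate has fewer labels.** Let $k\in\hat R'$. By (B.1) and continuity, $p(a\mid s,H_s(y))$ is constant in $y_k$ on every open box in the latent domain. Differentiating gives
$$\sum_{i\in{\downarrow}C}B_{ik}\,\partial_{u_i}p(a\mid s,u)=0\quad\text{for all }a.\tag{E.1}$$
By property (i), the column $B_{C,k}$ is supported on $R'$.

Let $k\in\hat E'$. The function $h_{s,k}$ depends only on $x_{\uparrow C}$ and does not respond. Its gradient in $x_C$ never vanishes, by (A.1). By property (ii), the row $J_{k,C}$ is supported on $E'$.

The matrices $B_{CC}$ and $J_{CC}$ are invertible, so $|\hat R'|\le|R'|$ and $|\hat E'|\le|E'|$. The true model is a competitor, so a minimizer has equality in both bounds for every class.

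**The overlaps agree.** For $|C|=1$, the two equalities already determine both labels. Otherwise the Jacobians above are evaluated at one state. The square matrices $B_{R',\hat R'}$ and $J_{\hat E',E'}$ are invertible. Restricting $J_{CC}B_{CC}=\mathrm{Id}$ gives
$$\mathrm{Id}_{\hat E',\hat R'}=J_{\hat E',E'}\ \mathrm{Id}_{E',R'}\ B_{R',\hat R'}.$$
Taking ranks yields $|\hat E'\cap\hat R'|=|E'\cap R'|$. Each of the four label combinations thus occurs equally often in $C$ in both models. A permutation within each class gives (2).

**Mixing respects the roles.** Relabel so that $\hat R=R$ and $\hat E=E$. At each state where (i) and (ii) hold relative to $G_{\rm full}$, the first step with $C=[n]$ gives $B_{R,-R}=0$ and $J_{-E,E}=0$. Inverting the block triangular matrix $B$ gives $J_{R,-R}=0$. If such states are dense, both identities for $J$ hold everywhere by continuity. The last assertion follows because $\mathcal D$ is a product. □

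### E.2 Proof of Proposition 1

At any state, $\sum_iv_i\partial_{u_i}p$ vanishes for all $a$ exactly when $D\zeta\,Lv=0$, that is, when $Lv=0$.

Suppose a $C^1$ function $f$ does not respond. Apply completeness to $\arctan f(z+Wa)-\arctan f(z)$. This gives $f(z+Wa)=f(z)$ for all $z$ and $a$, so $\nabla f^\top W=0$. Conversely, $c^\top x$ does not respond when $c^\top W=0$.

Define
$$V_C=\{v_C:\operatorname{supp}v\subseteq{\downarrow}C,\ Lv=0\},\qquad V_C^*=\{c_C:\operatorname{supp}c\subseteq{\uparrow}C,\ c^\top W=0\}.$$
By rank–nullity, their dimensions are $|C|-\rho_C$ and $|C|-\tau_C$. They contain $\mathbb R^{C\setminus R}$ and $\mathbb R^{C\setminus E}$, respectively. Properties (i) and (ii) say exactly that these inclusions are equalities. This proves the criterion.

For a rival, the columns $B_{C,k}$ of unread variables $k\in C$ are independent elements of $V_C$, by (E.1). The rows $J_{k,C}$ of nonresponding variables are independent elements of $V_C^*$. Hence $\hat r_C\ge\rho_C$ and $\hat e_C\ge\tau_C$.

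To attain the first bound, lift a basis of $V_C$ to vectors in $\ker L$ supported on ${\downarrow}C$. Place them in columns indexed by $C$, and complete them with unit vectors to a matrix $B\in\mathcal B$. By Lemma 3, $x=By$ defines a rival, and those columns are unread. The same construction with rows and $V_C^*$ attains the second bound. □

## F Generic irreducibility

We prove Proposition 2. By Baire's theorem, it suffices to impose countably many dense $G_\delta$ conditions.

### F.1 The policy

Write $R=\{i_1,\dots,i_r\}$. For $u\in\mathbb Q^n$, require the matrix
$$M_{bc}=\partial_{a_1}^b\partial_{u_{i_c}}\psi(0,u_R),\qquad 1\le b,c\le r,$$
to be invertible. This condition is open. It is dense because adding $\epsilon\sum_ba_1^bu_{i_b}/b!$ to $\psi$ adds $\epsilon\,\mathrm{Id}$ to $M$.

If $\sum_iv_i\partial_{u_i}p=0$ for all $a$, then $\sum_{i\in R}v_i\partial_{u_i}\psi$ is constant in $a$. Hence $Mv_R=0$ and $v_R=0$. Property (i) thus holds at every rational state. The policy depends on each $u_i$ with $i\in R$, so continuity gives Assumption 3.

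### F.2 The transition

Let $w$ be the first column of $W$. For a ball $O$ with rational center and radius, let $\mathcal V_O(\theta)$ be the closed span in $L^1(\mathbb R^n)$ of the functions $w(u)^\top\nabla k_{\theta(u)}$, $u\in O$. Require
$$\partial_i\chi\in\mathcal V_O(\theta)\qquad\text{for all }i\in E\text{ and }\chi\in C_c^\infty(\mathbb R^n).\tag{F.1}$$

**Condition (F.1) implies (ii).** Suppose $f$ is $C^1$ and does not respond, and let $\varphi=\arctan f$. Differentiating $\int\varphi K_a$ in $a_1$ at $a=0$ shows that $\varphi$ annihilates $\mathcal V_O(\theta)$. Differentiation is valid because $\nabla k_\theta\in L^1$. By (F.1), $\partial_i\varphi=0$, so $\partial_if=0$ for $i\in E$. In particular, $x_i$ responds for every $i\in E$. No other coordinate responds, since its row of $W$ is zero.

**Condition (F.1) is $G_\delta$.** For each $u$, dominated convergence shows that $w(u)^\top\nabla k_{\theta(u)}\in L^1$ depends continuously on $\theta$. The set of $\theta$ for which a fixed function is at distance less than $1/m$ from $\mathcal V_O(\theta)$ is therefore open. Intersect over $m$ and over a countable $L^1$-dense subset of the functions $\partial_i\chi$.

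**Condition (F.1) is dense.** Translate the center of $O$ to the origin. Choose a smooth $2\pi$-periodic function $\varrho$ with $\varrho(t)=t$ for $|t|\le1$, and set $\gamma(u)=\theta(\varrho(u_1),u_{-1})$. Let $\gamma_N$ be its $N$th Fejér mean in $u_1$. These means are trigonometric polynomials in $u_1$. They stay in the closed convex parameter set and converge to $\gamma$ with all derivatives on compact sets.

The pair $(\eta,w)$ has $d=n+|E|$ unconstrained entries. Choose $\omega_1,\dots,\omega_d$ so that $1,\omega_1,\dots,\omega_d$ are rationally independent. Add $N^{-1}\sin(\omega_bu_1)$ to the $b$th such entry of $\gamma_N$, and call the result $\tilde\gamma_N$. Take a smooth cutoff $0\le\beta\le1$, supported in the unit ball and equal to one near the origin. Then
$$\theta_N=(1-\beta)\theta+\beta\tilde\gamma_N$$
is admissible and converges to $\theta$. We show that each $\theta_N$ satisfies (F.1).

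Let $\varphi\in L^\infty$ annihilate $\mathcal V_O(\theta_N)$. Let $F(t)$ be the integral $\int\varphi\,w^\top\nabla k$ at the parameters $\tilde\gamma_N(te_1)$. These parameters extend to entire functions of $t$. For complex $t$ near any real point, the real part of $Q$ is uniformly positive definite, so the integrand has a Gaussian bound. Thus $F$ is real analytic on $\mathbb R$. It vanishes near zero, and therefore everywhere.

On $t\in2\pi\mathbb Z$, the pair $(Q,\phi)$ takes a single value $(Q_*,\phi_*)$. By Kronecker's theorem, the corresponding values of $(\eta,w)$ are dense in a cube. Put $k_*(z)=\exp(-\frac12z^\top Q_*z+\phi_*(z))$. By continuity,
$$\int\varphi(z)\,w^\top\nabla\big(e^{\eta^\top z}k_*(z)\big)\,dz=0$$
throughout that cube. The integral is linear in $w$ and entire in $\eta$. It therefore vanishes for $w=e_i$, $i\in E$, and all imaginary $\eta$.

Fourier inversion now gives $\int\varphi\,\partial_i(\chi k_*)=0$ for $\chi\in C_c^\infty$. Approximation extends this to $\chi\in C_c^1$. Since $k_*$ is positive and $C^2$, we may replace $\chi$ by $\chi/k_*$, obtaining $\int\varphi\,\partial_i\chi=0$. The Hahn–Banach theorem gives (F.1). □

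## G Related Work

Graph-based identification supplies the starting point. Zhang et al. (2024) show that each recovered variable is a function of its counterpart and that counterpart's intimate neighbors. Draisma et al. (2013) show that $\mathcal B$ and the graph automorphisms generate the linear symmetries of a Gaussian graphical model; Lemma 3 is a nonlinear analogue. Li et al. (2025) and Yamada et al. (2026) recover individual components when lagged dependencies separate intimate neighbors, the latter using an auxiliary variable. Our results impose no such separation and allow the variables to stay mixed.

Anonymous (2026) is the closest work. The model, the two tests, the minimum-edge formulation for logged actions, and the effect equality in (1) are theirs. Appendix C.1 also borrows their use of powers of $\tanh u_1$, an exponential policy, and a Doeblin bound. The larger read range, the converses, and Theorems 2 and 3 are our additions.

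Block identification motivates the counting of labels. Cheng et al. (2026) recover the policy's input block and its support pattern by sparsity. They assume a pathwise coupling, a span condition across states, and a support condition involving the learned model. These hypotheses differ from property (i), and that work does not treat effect labels. Property (ii) is in the spirit of the invariance conditions of Kong et al. (2022) and Ahuja et al. (2024); the latter also maximize the number of marginally invariant coordinates, under polynomial mixing. Liu et al. (2023) identify blocks defined by actions and rewards, and Lachapelle et al. (2026) use sparse action effects without within-step dependence.

## H Scope of the results

All statements concern population laws, invertible observations, and synchronized actions. We give no finite-sample estimator and no experiments.

Theorem 2 describes each role separately and does not assert that one rival attains both least sets. Theorem 3 changes the selection rule and adds Assumption 4. Its case (b) identifies labels and the stated block dependencies, but does not separate variables that have the same labels. Genericity in Proposition 2 is topological and is proved within family (4).
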